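# A Short Proof That Score-Optimal Diffusion Schedules Are Geodesics

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is sampled along a finite grid of times, and the choice of grid affects the quality of the samples. Williams, Campbell, Doucet and Syed (2024) assign a cost to each grid. Their main theorem says that the cost converges, after rescaling, to an energy, and that the energy is minimised by moving at constant speed. We give a short proof of this result. A schedule is encoded as one random variable, whose mean is the discrete length and whose second moment is the rescaled cost. Dominated convergence gives both limits at once, and optimality is the statement that a variance vanishes. The theorem is false under its printed hypotheses. We add three regularity conditions, each reflecting a step that the original proof takes for granted, and show by examples that none can be deleted.

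## 1 Introduction

A denoising diffusion model (Song et al., 2021) corrupts a data distribution $p_0$ on $\mathbb R^d$ by running

$$
\mathrm dX_t=f(t)X_t\,\mathrm dt+g(t)\,\mathrm dW_t,\qquad X_0\sim p_0,\quad t\in[0,1], \tag{1}
$$

with continuous coefficients $f$ and $g$. The law $p_t$ of $X_t$ is that of $\alpha(t)X_0+\sigma(t)Z$, where $Z$ is an independent standard Gaussian and $\alpha(t)=\exp\int_0^t f$. Samples are generated by retracing this path along a *schedule* $1=t_T>\dots>t_0=0$.

Williams et al. (2024), henceforth WCDS, price each step by a mean squared discrepancy of scores. Their main result, Theorem 3.1, identifies the total cost of a dense schedule with an energy and finds its minimiser. Their proof expands the cost of a step, its square root and the step size. It then sums the remainders in two separate Riemann approximations, and analyses the equality case of Jensen's inequality.

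Our proof follows a single object, the speed $u_T$ of a uniformly chosen step. It converges almost surely to a speed $u$, and the three assertions of the theorem become

$$
\mathbb E[u_T]\to\mathbb E[u],\qquad \mathbb E[u_T^2]\to\mathbb E[u^2],\qquad \operatorname{Var}(u)\ge0 .
$$

There are no remainders to estimate. The same convergence lemma also gives the behaviour of a single step, so we use no result of WCDS. The complete proof is Appendix A.

The statement needs a correction, because the printed hypotheses allow every step to have infinite cost. Our version covers every case in which the expansions and Riemann sums of the original proof are justified (Section 3.2). It also covers schedule generators with unbounded derivative, which that proof does not reach. The counterexamples in Section 4 explain the correction and play no part in the proof.

## 2 The Cost of a Single Step

### 2.1 Predictors and Incremental Cost

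A *predictor* is a smooth bijection $F_{t,t'}$ of $\mathbb R^d$ with nonsingular Jacobian, used to move a sample from time $t$ to time $t'$. Its incremental weight and *incremental cost* are

$$
G_{t,t'}(x)=\frac{p_{t'}(F_{t,t'}(x))}{p_t(x)}\,|\det\nabla F_{t,t'}(x)|,\qquad
\mathcal L(t,t')=v(t')^2\,\mathbb E_{p_t}\|\nabla\log G_{t,t'}\|^2, \tag{2}
$$

where the densities $p_t$ and the scaling $v$ are positive. The choice $F_{t,t'}=\mathrm{id}$ gives the *corrector-optimised cost*. Writing $\dot G_t=\partial_{t'}G_{t,t'}|_{t'=t}$, the *local cost* is

$$
\delta(t)=v(t)^2\,\mathbb E_{p_t}\|\nabla\dot G_t\|^2 .
$$

The hypotheses printed in WCDS are as follows.

**Assumption 2.1.** The functions $p,F,v,G$ are $C^3$ in all their arguments, and $F_{t,t}=\mathrm{id}$. There is a measurable $V$ such that $\|\nabla\dot G_t\|^2\le V$ for all $t$ and $m(t)=\mathbb E_{p_t}[V]$ is bounded.

Under this assumption $\delta$ is bounded, and it is lower semicontinuous by Fatou's lemma.

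### 2.2 Locally Quadratic Costs

Assumption 2.1 bounds the weight only on the diagonal $t'=t$, whereas a schedule takes steps of positive size. We therefore ask more of $V$.

**Assumption 2.2.** The function $V$ can be chosen so that

- **(a)** $\|\nabla\log G_{t,t'}\|^2\le (t'-t)^2\,V$ for all $t,t'$;
- **(b)** $m$ is continuous at almost every $t$.

Part (a) is how WCDS use $V$ in their proof, where they bound by $V$ an off-diagonal derivative produced by the mean value theorem. Part (b) makes $m$ Riemann integrable.

For $t'<t$, put $\ell(t,t')=\sqrt{\mathcal L(t,t')}/(t-t')$.

**Definition 2.1.** The cost is *locally quadratic* if $\ell$ is bounded on $\{0<t-t'\le\eta\}$ for some $\eta>0$ and, for almost every $r\in[0,1]$,

$$
\ell(t,t')\to\sqrt{\delta(r)}\qquad\text{as }(t,t')\to(r,r). \tag{3}
$$

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, the cost is locally quadratic.*

Both times are free to move in (3). This lets us follow the step of a schedule that contains a given point, without any uniform error bound.

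For the corrector-optimised cost, which WCDS recommend for images, the printed hypotheses are enough in two standard settings. The proof is in Appendix B.

**Proposition 2.1.** *Let $F_{t,t'}=\mathrm{id}$ and $\sigma(t)>0$ for $t>0$. If $f\equiv0$ or $\mathbb E\|X_0\|^6<\infty$, then Assumption 2.1 alone implies that the cost is locally quadratic.*

WCDS also express the cost as a Fisher divergence between $p_{t'}$ and the pushforward of $p_t$. By the chain rule, that expression is (2) with $(\nabla F_{t,t'})^{-\top}\nabla\log G_{t,t'}$ in place of $\nabla\log G_{t,t'}$. The extra matrix tends to the identity at the diagonal. Our proofs therefore apply to that expression too, with the same replacement in Assumption 2.2(a).

## 3 Optimal Schedules

### 3.1 Length and Energy as Moments

A *schedule generator* is a strictly increasing, absolutely continuous map $\varphi$ of $[0,1]$ onto itself. This includes the differentiable generators of WCDS, because a monotone function that is differentiable everywhere is absolutely continuous (Rudin, 1987, Theorem 7.21). With $t_i=\varphi(i/T)$, the total cost and discrete length are

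$$
\mathcal L(\varphi,T)=\sum_{i=0}^{T-1}\mathcal L(t_{i+1},t_i),\qquad
\Lambda(\varphi,T)=\sum_{i=0}^{T-1}\sqrt{\mathcal L(t_{i+1},t_i)} .
$$

Their continuous counterparts are the energy and the length,

$$
E(\varphi)=\int_0^1\delta(\varphi(s))\,\dot\varphi(s)^2\,\mathrm ds,\qquad
\Lambda(t)=\int_0^t\sqrt{\delta(r)}\,\mathrm dr,\qquad \Lambda=\Lambda(1).
$$

**Theorem 3.1** (WCDS, with corrected hypotheses)**.** *Let Assumption 2.1 hold and let $\varphi$ be any schedule generator.*

*(i) Suppose that Assumption 2.2 holds or, more generally, that the cost is locally quadratic. Then*

$$
\lim_{T\to\infty}\Lambda(\varphi,T)=\Lambda .
$$

*If in addition $\delta$ has no zeros or $\dot\varphi\in L^2$, then*

$$
\lim_{T\to\infty}T\mathcal L(\varphi,T)=E(\varphi)\in[0,\infty].
$$

*(ii) We have $E(\varphi)\ge\Lambda^2$, with equality exactly when $\Lambda(\varphi(s))=\Lambda s$ for all $s$. When $\Lambda(\cdot)$ is invertible, this means that $\varphi$ equals $\varphi^*(s)=\Lambda^{-1}(\Lambda s)$.*

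If $\delta$ has no zeros, it has a positive minimum by lower semicontinuity. Then $\varphi^*$ is a Lipschitz generator, so the bound in (ii) is attained.

The proof rests on the discrete and continuous *speeds*

$$
u_T(s)=T\sqrt{\mathcal L(t_{i+1},t_i)}\quad\text{for }s\in\Big[\frac iT,\frac{i+1}T\Big),\qquad
u(s)=\sqrt{\delta(\varphi(s))}\,\dot\varphi(s). \tag{4}
$$

For $s$ uniform on $[0,1]$, their first two moments are the four quantities in the theorem:

$$
\int_0^1u_T=\Lambda(\varphi,T),\quad \int_0^1u_T^2=T\mathcal L(\varphi,T),\quad \int_0^1u=\Lambda,\quad \int_0^1u^2=E(\varphi). \tag{5}
$$

Every generator has the same mean speed $\Lambda$. Its excess energy $E(\varphi)-\Lambda^2$ is the variance of its speed.

### 3.2 Scope of the Hypotheses

The proof in Appendix A.2 of WCDS relies on three properties:

1. $\mathcal L(t,t')=\delta(t)(t'-t)^2+o((t'-t)^2)$ uniformly in $t$, so that the remainders can be summed.
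2. $\sqrt\delta$ is Riemann integrable, so that the Riemann sums converge.
3. $\dot\varphi$ is bounded, so that the steps have size $O(1/T)$.

A Riemann integrable function is bounded and continuous almost everywhere, so the first two properties make the cost locally quadratic. The third gives $\dot\varphi\in L^2$. Theorem 3.1 therefore yields all the original conclusions whenever these properties hold.

### 3.3 Related Work

The cost (2) and the conclusions of Theorem 3.1 are due to WCDS, who build on the schedule tuning of Syed et al. (2022) for parallel tempering. Syed et al. (2024, Proposition 1) obtain the analogous energy limit for sequential Monte Carlo, with a rate, for a $C^3$ discrepancy and $C^2$ generators. Zhang and Syed (2025) prove the optimality statement by the Cauchy–Schwarz inequality, but do not treat the discrete limits. Jo and Choi (2026, Proposition D.7) handle weighted costs by appeal to the proof of WCDS. Dense limits for other error criteria are studied by Wainwright (2026) and Patel et al. (2026).

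Our tools are classical. Dominated convergence with a varying majorant is associated with Young and with Pratt (1960). Piecewise constant discrete speeds are a standard device for gradient flows (Ambrosio et al., 2008), and Rumpf and Wirth (2015) study limits of discrete path energies. The variance identity is the usual proof of the Cauchy–Schwarz step, and we claim no novelty for it. Our contribution is the reduction of the local limit and both dense limits to one lemma, together with the corrected hypotheses.

## 4 Counterexamples

Each example below satisfies Assumption 2.1 and two of our three added conditions, and violates the conclusion of Theorem 3.1(i).

Take $d=2$, $f=-1$, $g=\sqrt2$ and $v=1$. Let $\gamma$ be the standard normal density and let $p_0(x,y)=\mu_0(x)\gamma(y)$, so that $p_t(x,y)=\mu_t(x)\gamma(y)$. Write $M_t$ for the distribution function of $\mu_t$ and $\Delta=t'-t$. For a smooth $b=b_{t,t'}(x)$ with $b_{t,t}=0$, use the predictor

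$$
F_{t,t'}(x,y)=\big(M_{t'}^{-1}(M_t(x)),\;y+b\big).
$$

Then $G_{t,t'}=\gamma(y+b)/\gamma(y)$. With $b'=\partial_xb$, this gives

$$
\nabla\log G_{t,t'}=-\big(b'(y+b),\,b\big),\qquad
\mathcal L(t,t')=\mathbb E_{\mu_t}\big[b^2+b'^2(1+b^2)\big]. \tag{6}
$$

### 4.1 A Majorant Valid Only on the Diagonal

Let $\mu_0$ be any Gaussian of unit variance, let $b=\Delta+\Delta^2e^{x^2}$, and let $\varphi(s)=s$. Then $\nabla\dot G_t=(0,-1)$, so Assumptions 2.1 and 2.2(b) hold with $V=1$, and $\delta\equiv1$.

Thus $E(\varphi)=\Lambda=1$, while (6) gives $\mathcal L(t,t')=\infty$ whenever $t'\ne t$. The Fisher divergence is also infinite, since it is at least $\mathbb E_{\mu_t}[b^2]$. This refutes both Theorem 2.1 and Theorem 3.1 of WCDS as printed, and shows that Assumption 2.2(a) cannot be deleted.

### 4.2 A Majorant with Irregular Mean

Let $\varepsilon=1/10$, and let $U\subset(0,1)$ be an open set of measure at most $\varepsilon$ containing every rational in $(0,1)$. Normalising a locally finite partition of unity gives $\psi_k\in C_c^\infty(U)$ with $\sum_{k\ge1}\psi_k^2=\mathbf 1_U$. For centres satisfying $c_{k+1}>3c_k>0$, set

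$$
\mu_t(x)=\sum_{k\ge1}2^{-k}\gamma(x-e^{-t}c_k),\qquad a(e^{-t}c_k)=2^{k/2}\psi_k(t)\quad(0\le t\le1),
$$

with $a=0$ elsewhere. Both functions are smooth, and $\mu_t$ is a path of (1). On $[c_k/e,c_k]$ we have $|a|\le2^{k/2}$ and $|a'|\le e\,2^{k/2}\|\psi_k'\|_\infty/c_k$. Choose the $c_k$ so large that $|a'|(1+|a|)\le\varepsilon$.

Now $a^2$ is $2\varepsilon$-Lipschitz. Replacing each Gaussian component by its centre therefore gives

$$
\big|\mathbb E_{\mu_t}[a^2]-\mathbf 1_U(t)\big|\le2\varepsilon .
$$

Take $b=\Delta\cdot a$. Assumptions 2.1 and 2.2(a) hold with $V=a^2+\varepsilon^2(1+|y|)^2$, and

$$
\mathcal L(t,t')\ge\big(\mathbf 1_U(t)-2\varepsilon\big)\Delta^2,\qquad
\delta(t)=\mathbb E_{\mu_t}[a^2+a'^2]\le\mathbf 1_U(t)+3\varepsilon .
$$

For $\varphi(s)=s$, all interior grid points lie in $U$. Hence $\liminf_T T\mathcal L(\varphi,T)\ge0.8$, whereas $E(\varphi)\le0.4$. So Assumption 2.2(b) cannot be deleted.

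### 4.3 A Steep Generator Near a Zero of the Local Cost

Let $\mu_0=\gamma$ and $b=t^8\Delta-\Delta^2$. Assumptions 2.1 and 2.2 hold with $V=4$. We have $\delta(t)=t^{16}$, and $\mathcal L(t,t')\ge\Delta^4$ for $t'<t$.

Choose a smooth nondecreasing $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put

$$
\varphi(s)=\frac34\Big(s+\sum_{k\ge1}4^{-k}\,\theta\big(2^{10k}(s-2^{-k})\big)\Big).
$$

This generator is smooth for $s>0$. It is differentiable at $0$ because $0\le\varphi(s)-3s/4\le s^2$.

On $I_k=[2^{-k},2^{-k}+2^{-10k}]$ we have $\varphi=O(2^{-k})$ and $\dot\varphi=O(2^{8k})$, and elsewhere $\dot\varphi=3/4$. So $u=\varphi^8\dot\varphi$ is bounded and $E(\varphi)<\infty$. For $T=2^{10k}$, however, $I_k$ is a single grid cell, and it generates a step of size at least $\frac34 4^{-k}$. Hence $T\mathcal L(\varphi,T)\ge(3/4)^4\,4^k\to\infty$. So the extra condition for the energy limit cannot be deleted, even when $\delta$ has only one zero.

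## 5 Discussion

The length and cost of a schedule are two moments of one speed, and one limit argument handles both. The argument uses nothing about the cost beyond Definition 2.1, so it applies to other locally quadratic discrepancies. It gives no rate of convergence, and none is asserted in the original main theorem. We have not determined whether the moment condition in Proposition 2.1 can be removed when $f\not\equiv0$.

## Appendix A: Analysis of the Dense Limit

**Lemma A.1** (Young, Pratt)**.** *Let $0\le a_n\le b_n$ be measurable, with $a_n\to a$ and $b_n\to b$ almost everywhere. If $\limsup\int b_n\le\int b<\infty$, then $\int a_n\to\int a$.*

*Proof.* Fatou's lemma for $a_n$ gives $\liminf\int a_n\ge\int a$. For $b_n-a_n$ it gives $\limsup\int a_n\le\int a$. ∎

We also use the substitution rule for an increasing, absolutely continuous $\varphi$ (Rudin, 1987, §7.26): for Borel $h\ge0$,

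$$
\int_{s_0}^{s_1}h(\varphi(s))\,\dot\varphi(s)\,\mathrm ds=\int_{\varphi(s_0)}^{\varphi(s_1)}h(t)\,\mathrm dt. \tag{7}
$$

In particular $\int_0^su=\Lambda(\varphi(s))$, which gives the third identity in (5). The other three are immediate from (4).

### A.1 Proof of Theorem 2.1

*Proof.* Assumption 2.2(a) gives $\ell^2\le\sup v^2\cdot\sup m$. Let $m$ be continuous at $r$, and let $(t,t')\to(r,r)$ along any sequence with $t'<t$. Since $G$ is positive and $C^2$ with $G_{t,t}=1$, at every $x$ we have

$$
\frac{\nabla\log G_{t,t'}}{t'-t}=\frac1{t'-t}\int_t^{t'}\partial_\tau\nabla\log G_{t,\tau}\,\mathrm d\tau\;\longrightarrow\;\nabla\dot G_r .
$$

The functions $p_t\|\nabla\log G_{t,t'}\|^2/(t'-t)^2$ are dominated by $p_tV$. These majorants converge pointwise to $p_rV$, and their integrals $m(t)$ converge to $m(r)$. Lemma A.1 and the continuity of $v$ give (3). ∎

### A.2 Proof of Theorem 3.1

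*Proof.* (i) For $s\in[i/T,(i+1)/T)$, let $w_T(s)=T(t_{i+1}-t_i)$ be the average of $\dot\varphi$ over this cell. Then

$$
u_T(s)=\ell(t_{i+1},t_i)\,w_T(s).
$$

The steps shrink uniformly because $\varphi$ is continuous, so there is a constant $C$ with $u_T\le Cw_T$ for all large $T$.

Wherever $\varphi$ is differentiable, $w_T(s)\to\dot\varphi(s)$, since $w_T(s)$ is a convex combination of difference quotients based at $s$. At such a point, $u_T(s)\to u(s)$ if (3) holds at $r=\varphi(s)$, and also if $\dot\varphi(s)=0$. Almost every $s$ is of one of these two kinds. Indeed, if $N$ is a Borel null set outside which (3) holds, then $\int_0^1\mathbf 1_N(\varphi)\dot\varphi=0$ by (7).

Let $q\in\{1,2\}$. Averaging does not increase $L^q$ norms, so $\int w_T^q\le\int\dot\varphi^q$. Lemma A.1 with majorants $C^qw_T^q$ now gives

$$
\int_0^1u_T^q\to\int_0^1u^q\qquad\text{whenever }\dot\varphi\in L^q .
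$$

By (5), this is the length limit for every generator and the energy limit for $\dot\varphi\in L^2$. If $\dot\varphi\notin L^2$ and $\delta$ has no zeros, then $E(\varphi)\ge\min\delta\cdot\int\dot\varphi^2=\infty$, and Fatou's lemma gives $\int u_T^2\to\infty$.

(ii) By (5),

$$
E(\varphi)-\Lambda^2=\int_0^1(u-\Lambda)^2\ge0 .
$$

Equality means $u=\Lambda$ almost everywhere. Since $\int_0^su=\Lambda(\varphi(s))$, this is equivalent to $\Lambda(\varphi(s))=\Lambda s$ for all $s$. ∎

## Appendix B: The Corrector-Optimised Cost

*Proof of Proposition 2.1.* For the identity predictor, $\nabla\dot G_t=\partial_t\nabla\log p_t$, and so

$$
\nabla\log G_{t,t'}=\int_t^{t'}\nabla\dot G_\tau\,\mathrm d\tau. \tag{8}
$$

Thus Assumption 2.1 implies Assumption 2.2(a), and $\ell$ is bounded.

If $f\equiv0$, then $\alpha\equiv1$ and $\sigma$ is nondecreasing. Comparing Gaussian kernels gives $p_t\le(\sigma(1)/\sigma(t))^d\,p_1$. By dominated convergence $m$ is continuous on $(0,1]$, and Theorem 2.1 applies.

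Suppose instead that $\mathbb E\|X_0\|^6<\infty$. Fix $r>0$. The constants $C$ below are uniform in $x$ and in $t$ near $r$. Write $p_t(x)=\mathbb E[\kappa]$, with the expectation taken over $X_0$, where

$$
\kappa=(2\pi\sigma^2)^{-d/2}e^{-\|z\|^2/2},\qquad z=\frac{x-\alpha X_0}{\sigma},\qquad B=1+\|x\|+\|z\| .
$$

Since $X_0=(x-\sigma z)/\alpha$, we have $\|\partial_tz\|\le CB$. It follows that

$$
\|\nabla\kappa\|\le CB\kappa,\qquad|\partial_t\kappa|\le CB^2\kappa,\qquad\|\partial_t\nabla\kappa\|\le CB^3\kappa .
$$

The right-hand sides are bounded in $X_0$, locally uniformly in $x$, so we may differentiate under the expectation. As $B$ increases and $\kappa$ decreases with $\|z\|$, the covariance of $B^j$ and $\kappa$ is nonpositive. Hence, for $j\le3$,

$$
\mathbb E[B^j\kappa]\le\mathbb E[B^j]\,\mathbb E[\kappa]\le C(1+\|x\|)^j\,p_t(x).
$$

Consequently

$$
\|\nabla\dot G_t\|=\Big\|\frac{\partial_t\nabla p_t}{p_t}-\frac{\partial_tp_t\,\nabla p_t}{p_t^2}\Big\|\le C(1+\|x\|)^3 .
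$$

By (8), the bound in Assumption 2.2(a) holds for $t,t'$ near $r$ with the majorant $C(1+\|x\|)^6$. Its mean is $C\,\mathbb E(1+\|\alpha(t)X_0+\sigma(t)Z\|)^6$, which is finite and continuous in $t$. The limit argument of Appendix A.1 involves only times near $r$, so it gives (3) at every $r>0$. ∎
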